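# How Much of the Price of Adaptivity Can Be Clipped?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kreisler, Carmon and Hinder showed that clipping a model's output at inference time circumvents the price of adaptivity in stochastic convex optimization. Their guarantees scale with the Lipschitz constant of the model. Tuned SGD pays only for the Lipschitz constant of the composed objective, which can be arbitrarily smaller. We prove lower bounds on how closely any modification of the model output can approach this stronger benchmark. When no parameter bounds are known, we match them up to universal constants for every family of Lipschitz constraints on the loss. Under second-moment noise, the price is the square root of the longest cycle length for comparisons along a graph, and $\sqrt{k/r}$ for cross-entropy over $r$ of $k$ classes. For some losses on two outputs, the full polynomial price returns.

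## 1 Introduction

Many learning problems apply a model $m$ to an input $z$ and score the result with a loss $h$ that depends on a label. Writing $s$ for the whole sample, the goal is to minimize

$$F(x)=\mathbb E_{s\sim P}\,f(x;s),\qquad f(x;s)=h(m(x;z)).$$

Suppose we know the Lipschitz constant $L$ of $f$ and the distance $D_\star$ to the optimum. The best gap attainable from $N$ samples with probability $1-\delta$ is then $\Theta(LD_\star\sqrt\varepsilon)$, where $\varepsilon=\min\{1,\ln(1/\delta)/N\}$. If $L$ and $D_\star$ are known only up to factors $\ell$ and $\rho$, methods that output a weight $x$ lose a factor polynomial in $\min\{\ell,\rho\}$ [2].

Kreisler, Carmon and Hinder [7] avoid this loss by clipping the model output. Their bounds replace $L$ by the Lipschitz constant $L_\star$ of $m$, measured in one norm for which every loss is 1-Lipschitz. They note that $L_\star$ can greatly exceed $L$, and give two examples where it need not: the absolute loss and full cross-entropy.

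The two constants separate when the label decides which part of the output matters. A pairwise preference loss, for instance, sees one score difference, whereas $L_\star$ charges for all of them. We ask whether $L_\star$ can be improved to $L$.

### Our contributions

We describe the losses by a family $\mathcal N$ of seminorms, and associate with it a *clipping constant* $\kappa\in[1,\infty]$. Suppose first that $\kappa\varepsilon\le1$. For Lipschitz problems, we show that the price of adaptivity is

$$\Theta\big(1+\sqrt\varepsilon\,\min\{\ell,\rho,\kappa\}\big).$$

For second-moment-Lipschitz problems, we prove the lower bound

$$\Omega\big(\min\{\ell,\rho,\sqrt\kappa\}\big).$$

This is tight for all losses that depend on one linear function of the output, and for cross-entropy over subsets of classes. For arbitrary families, a second geometric constant gives the exact order when $\ell=\rho=\infty$.

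If instead $\kappa\varepsilon>1$ and $\ell=\rho=\infty$, no method improves on the initial model's worst-case guarantee by more than a constant factor.

The table lists the second-moment price for $\ell=\rho=\infty$. Each entry is tight up to universal constants after capping at $1/\sqrt\varepsilon$.

| Losses | $\kappa$ | Price |
|---|---|---|
| Lipschitz in one fixed norm, as in [7] | $1$ | $1$ |
| Scalar, with label weights in $[1,W]$ | $W$ | $\sqrt W$ |
| Comparisons along a graph whose longest cycle has length $g$ | $g-1$ | $\sqrt g$ |
| Cross-entropy over $r$ of $k$ classes | $\Theta(k/r)$ | $\sqrt{k/r}$ |
| Functions of $\langle u,\cdot\rangle$ for arbitrary unit $u\in\mathbb R^2$ | $\infty$ | $1/\sqrt\varepsilon$ |

### Paper outline

Sections 2 and 3 cover related work and notation. Section 4 states the lower bounds, Section 5 gives the matching method, and Section 6 evaluates the price for specific losses. The appendices contain the full proofs.

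## 2 Related Work

**Lower bounds.** Carmon and Hinder [2] prove the polynomial price by hiding a large gradient in a rare sample. Related bounds appear in [1, 6]. All of them concern methods that output a weight. For methods that modify the model output, [7] transfers the known-parameter bound $\Omega(LD_\star\sqrt\varepsilon)$. We use the rare-sample idea of [2], but place the rare event in the label, where inference-time clipping cannot observe it.

**Parameter-free methods.** Lawrence et al. [8] estimate the distance to optimality by norm-regularized empirical risk minimization, and also develop reliable model selection. Kreisler et al. [7] discard steep samples and use a negative regularization term to pay for tail events. Our upper bounds follow these two schemes with a different clipping map. Our rule for the truncation level is of the kind used in tuning-free Huber regression [12].

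**Circuit imbalance.** For a full-row-rank matrix $A$, the circuit imbalance is the largest absolute entry of $A_B^{-1}A$ over bases $B$ [3, 4]. It also measures the cost of extending a partial vector within a subspace [3]. When the columns of $A$ are the loss directions, our $\kappa$ is the largest column $\ell_1$ norm of $A_B^{-1}A$. Proposition 2 is a proximity statement in this tradition, which goes back to Hoffman [5].

## 3 Notation

Let $\mathcal X\subseteq\mathbb R^d$ be closed and convex, with initial point $0\in\mathcal X$ and Euclidean norm $\|\cdot\|$. Let $\mathcal N$ be a family of seminorms on $\mathbb R^k$ such that $\|y\|_{\mathcal N}:=\sup_{\nu\in\mathcal N}\nu(y)$ is finite and not identically zero. We work modulo the common kernel, so $\|\cdot\|_{\mathcal N}$ is a norm. All functions are assumed measurable, and asymptotic notation hides only universal constants.

A sample is $s=(z,\nu,h)$, where $\nu\in\mathcal N$ and $h:\mathbb R^k\to[0,\infty)$ satisfies $|h(v)-h(v')|\le\nu(v-v')$. We assume that each $f(\cdot;s)$ is convex, and that $F$ is finite and attains its minimum. Let $x_\star$ be the minimizer of least norm and let $D_\star=\|x_\star\|$. Define

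$$L(s)=\sup_{x\ne x'}\frac{\nu(m(x;z)-m(x';z))}{\|x-x'\|},\qquad L_2=\sqrt{\mathbb E L(s)^2},\qquad L_\infty=\operatorname{ess\,sup}L(s).$$

Then $f(\cdot;s)$ is $L(s)$-Lipschitz. This is its exact Lipschitz constant when $m$ is affine on $\mathbb R^d$, $h$ is convex, and $\nu(v)=\sup_y|h(y+v)-h(y)|$. Indeed, the largest slope of a convex function in a given direction is approached along every ray in that direction.

An algorithm receives $m$ and $N$ samples, may randomize, and returns any *predictor* $q:z\mapsto q(z)\in\mathbb R^k$. This includes every output modification allowed in [7]. The gap of $q$ is $\Delta(q)=\mathbb E\,h(q(z))-F(x_\star)$, and $\mathrm{Err}$ is the $(1-\delta)$-quantile of the returned gap. Throughout, $\delta\le1/10$.

For $p\in\{2,\infty\}$ and $\ell,\rho\in[1,\infty]$, the price of adaptivity is

$$\mathrm{PoA}_p(\ell,\rho)=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \frac{\mathrm{Err}}{\max\{L_p,1\}\max\{D_\star,1\}\sqrt\varepsilon}.$$

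The supremum is over instances with $D_\star\le\rho$ and finite $L_p\le\ell$. Returning $m(0;\cdot)$ shows that $\mathrm{PoA}_p\le1/\sqrt\varepsilon$.

## 4 Lower bounds for every method that modifies the model output

A clipping map should make the output small for every label, while preserving it for the labels that already find it small. Two constants measure how well this can be done.

**Definition 1.** The *clipping constant* $\kappa$ is the least $K\in[0,\infty]$ such that every $y$ admits a $v$ with

$$\|v\|_{\mathcal N}\le K,\qquad \nu(y-v)=0\ \text{ for all }\nu\in\mathcal N\text{ with }\nu(y)<1.\tag{1}$$

The *soft clipping constant* $\mu_\varepsilon$ is the least $K$ such that every $y$ admits a $v$ with

$$\|v\|_{\mathcal N}\le K,\qquad \nu(y-v)\le K\big(\nu(y)^2+\varepsilon\big)\ \text{ for all }\nu\in\mathcal N.\tag{2}$$

Both minima exist by compactness. Taking $\|y\|_{\mathcal N}=1$ in (2) gives $\mu_\varepsilon\ge1/3$. A solution of (1) solves (2) with constant $K+1$, so $\mu_\varepsilon\le\kappa+1$.

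Our lower bounds rest on the following lemma, proved in Appendix B. Subscripts indicate the instance.

**Lemma 1.** Let two instances share a model and satisfy $\mathrm{TV}(P_0,P_1)\le\varepsilon/2$. For every algorithm there is a predictor $q$ with $\Delta_0(q)\le\mathrm{Err}_0$ and $\Delta_1(q)\le\mathrm{Err}_1$.

### 4.1 Warm-up: pairwise comparisons

Let $\mathcal N$ consist of the seminorms $|v_i-v_j|$, with $3\le k\le4/\varepsilon$. Set $\theta=\varepsilon(k-1)/4$, draw $z\sim\mathrm{Bernoulli}(\theta)$, and let $m(x;z)=zx\,(1,2,\dots,k)$ for $x\in\mathbb R$. The loss is zero when $z=0$.

When $z=1$, the loss under $P_0$ is $|v_{i+1}-v_i-1|$ for a uniform $i<k$. Under $P_1$, this loss is replaced by $|v_k-v_1|$ with probability $2/(k-1)$. The total variation is $\varepsilon/2$, and the minimizers are $1$ and $0$.

For a predictor $q$, write $v=q(1)$ and $t=(v_k-v_1)/(k-1)$. The triangle inequality gives $\Delta_0(q)\ge\theta|1-t|$ and $\Delta_1(q)\ge\theta|t|$. Lemma 1 therefore yields $\mathrm{Err}_0+\mathrm{Err}_1\ge\theta$.

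Under $P_0$ we have $L_2=\sqrt\theta$. Hence a guarantee $\mathrm{Err}\le CL_2D_\star\sqrt\varepsilon$ forces $C\ge\sqrt{k-1}/2$. Fitting the observed comparisons exposes the predictor to an unobserved one that closes a long cycle.

### 4.2 General losses

**Theorem 1.** Let $\mathcal N$ be any family. If $\kappa\varepsilon\le1$, then for all $\ell,\rho$,

$$\mathrm{PoA}_\infty(\ell,\rho)=\Omega\big(1+\sqrt\varepsilon\min\{\ell,\rho,\kappa\}\big),\qquad \mathrm{PoA}_2(\ell,\rho)=\Omega\big(\min\{\ell,\rho,\sqrt\kappa\}\big).$$

If $\kappa\varepsilon>1$, then $\mathrm{PoA}_p(\infty,\infty)=\Omega(1/\sqrt\varepsilon)$ for both values of $p$.

The hard instances use a linear model on $\mathcal X=\mathbb R$, and $L(s)$ is the exact Lipschitz constant of $f(\cdot;s)$. They also share the law of $z$. The theorem therefore holds even for algorithms that know $L_\star$ and have unlimited unlabeled data.

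**Theorem 2.** For every family $\mathcal N$, we have $\mathrm{PoA}_2(\infty,\infty)\ge\mu_\varepsilon/16$.

**Proof outline for Theorems 1 and 2 (full proofs in Appendix C).** We take an output that cannot be clipped and apply a separation argument. This gives a linear functional that generalizes the statistic $t$ of the warm-up. It has two representations as a mixture over labels. The first defines common labels that reward increasing the functional. The second defines rare labels that penalize the same increase.

## 5 A parameter-free method that matches the lower bounds

Write $K_\infty=\kappa$ and $K_2=\mu_\varepsilon$. When $K_p$ is finite, let $\mathrm{Clip}_p(y)$ be the solution of least Euclidean norm to (1) or (2), respectively, with $K=K_p$. The solution set is compact and convex, and has a closed graph in $y$, so this map is measurable. The universal constant $C_0$ below is fixed in Appendix B.

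**Algorithm 1: Optimization with loss-dependent clipping.**

1. Set $n=\lfloor N/3\rfloor$ and $\eta=3\ln(5/\delta)/n$. If $n=0$ or $\eta>1$, return $m(0;\cdot)$. Otherwise form three batches of $n$ samples.
2. Compute $M$ and $\sigma$ from the first batch as follows, and return $m(0;\cdot)$ if $M=0$.
   - For $p=\infty$, set $M=\sigma=\max_iL(s_i)$.
   - For $p=2$, let $\hat\varphi(t)=\frac1n\sum_i\min\{L(s_i)^2/t^2,1\}$, extended continuously to $t=0$. Set $M=\min\{t\ge0:\hat\varphi(t)\le2\eta\}$ and $\sigma=2M\sqrt\eta$.
3. Set $\tilde f(x;s)=f(x;s)\mathbf 1\{L(s)\le M\}$ and $\gamma=C_0\sigma\sqrt\eta+10K_p\eta M$. On the second batch, find a minimizer $\bar x\in\mathcal X$ of $\frac1n\sum_i\tilde f(x;s_i)+36\gamma\|x\|$.
4. On the third batch, run clipped SGD on $\tilde f$ with Lipschitz parameter $\sigma$ and radius $R=3\|\bar x\|$. Call the result $\hat x$.
5. Set $c=2M\|\hat x\|$. Return $m(0;\cdot)$ if $c=0$, and otherwise return
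$$q(z)=m(0;z)+c\,\mathrm{Clip}_p\!\left(\frac{m(\hat x;z)-m(0;z)}{c}\right).$$

As in [7], each prediction uses two model evaluations.

**Theorem 3.** If $K_p<\infty$, then with probability at least $1-\delta$, Algorithm 1 satisfies

$$\Delta(q)=O\big(L_pD_\star(\sqrt\varepsilon+K_p\varepsilon^{1-1/p})\big).$$

Moreover, for every family and all $\ell,\rho$,

$$\mathrm{PoA}_p(\ell,\rho)=O\big(1+\varepsilon^{1/2-1/p}\min\{\ell,\rho,K_p\}\big).$$

**Proof outline for Theorem 3 (full proof in Appendix D).** Step 2 discards an $O(\varepsilon)$ fraction of the distribution. Steps 3 and 4 solve the remaining problem with a surplus of $\gamma\|\hat x\|$. By Definition 1, this surplus covers both the distortion on retained samples and the risk on discarded ones.

Theorems 1–3, together with the bound $\mathrm{PoA}_p\le1/\sqrt\varepsilon$, give the following characterization.

**Corollary 1.** For every family $\mathcal N$,

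$$\mathrm{PoA}_\infty(\infty,\infty)=\Theta\big(1+\sqrt\varepsilon\min\{\kappa,1/\varepsilon\}\big),\qquad \mathrm{PoA}_2(\infty,\infty)=\Theta(\mu_\varepsilon).$$

In particular, there are no intermediate asymptotic rates. If $\kappa<\infty$, the rate $N^{-1/2}$ is attainable without knowing any parameters. If $\kappa=\infty$, no guarantee of the form $L_pD_\star\cdot o(1)$ is possible.

The upper bound also holds under the weaker moment and convexity assumptions of [7, Corollary 1], at a doubly logarithmic cost. Let $\|\cdot\|_{2\to\nu}$ denote the operator seminorm.

**Proposition 1.** Let $m$ and $h$ be differentiable, and assume only that $F$ is convex. Suppose that $L:=\sup_x(\mathbb E\|\nabla m(x;z)\|_{2\to\nu}^2)^{1/2}\le\ell<\infty$ and $D_\star\le\rho<\infty$. Let $\mathcal G$ be the set of pairs of powers of two in $[1,2\ell]\times[1,2\rho]$, and assume $\varepsilon':=\ln(4|\mathcal G|/\delta)/N\le1$. Then $2N$ samples and $O(|\mathcal G|N)$ gradient, model, loss and clipping evaluations suffice to obtain, with probability at least $1-3\delta$,

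$$\Delta(q)=O\big(\mu_\varepsilon\max\{L,1\}\max\{D_\star,1\}\sqrt{\varepsilon'}\big).$$

## 6 The price of adaptivity for specific losses

The propositions in this section are proved in Appendix E.

### 6.1 Losses that depend on one direction

**Proposition 2.** Let $\mathcal N=\{|\langle u,\cdot\rangle|:u\in U\}$ for a bounded spanning set $U$. Then

$$\kappa=\sup\Big\{\|\alpha\|_1:\ \textstyle\sum_i\alpha_iu_i\in U,\ \ u_1,\dots,u_k\in U\text{ a basis}\Big\},\qquad \mu_\varepsilon\le\sqrt\kappa.$$

Thus $\mathrm{PoA}_2(\ell,\rho)=\Theta(\min\{\ell,\rho,\sqrt\kappa\})$ whenever $\kappa\varepsilon\le1$. We record four consequences.

- **Weights.** For $U=[1,W]\subset\mathbb R$, we have $\kappa=W$.
- **Graphs.** Let $U=\{e_i-e_j:ij\text{ an edge}\}$. Bases are spanning forests, and every other edge is the signed sum of a forest path. So $\kappa$ is the longest cycle length minus one, or $1$ for a forest.
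- **The full price on two outputs.** Let $U$ be the unit circle. For $0<\sin t\le1/2$, its subset $\{(\cos t,\pm\sin t),(0,1)\}$ has clipping constant $1/\sin t$. For $\varepsilon\le1/2$, choosing $\sin t=\varepsilon$ gives $\mathrm{PoA}_2=\Theta(\min\{\ell,\rho,1/\sqrt\varepsilon\})$. This is the lower bound of [2], now for arbitrary predictors.
- **The choice of clipping map matters.** For $U=\{e_1,e_2\}$ the price is constant. Consider, however, a method that only rescales $m(\hat x;z)-m(0;z)$. On models with outputs along $(1,W)$, it predicts on that line, where the clipping constant is $W$. Taking $W>1/\varepsilon$ in Theorem 1 shows that its price for $\ell=\rho=\infty$ is $\Omega(1/\sqrt\varepsilon)$.

### 6.2 Cross-entropy over a subset of the classes

Fix $2\le r\le k$. A label consists of an $r$-subset $S$ and a class $j\in S$, and the loss is $h(v)=\ln\sum_{i\in S}e^{v_i}-v_j$. It is 1-Lipschitz for $\nu_S(v)=\max_Sv-\min_Sv$. Its smallest valid seminorm is $\max_{i\in S}|v_i-v_j|\ge\nu_S(v)/2$, so this choice loses at most a factor of two.

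**Proposition 3.** The family $\{\nu_S:|S|=r\}$ has $k/r\le\kappa\le2k/r$ and $\mu_\varepsilon\le\sqrt{2k/r}$. The lower bound holds for cross-entropy itself: if an algorithm guarantees $\mathrm{Err}\le CL_2D_\star\sqrt\varepsilon$ for all linear models with this loss, then $C=\Omega(\min\{\sqrt{k/r},1/\sqrt\varepsilon\})$.

### 6.3 The second constant is necessary

In all the examples above, the second-moment price is $\sqrt\kappa$. In general it can be nearly $\kappa$.

**Proposition 4.** For every $K\ge1$ and $k\ge2$, some family on $\mathbb R^k$ has $\kappa\le2K$ and $\mu_\varepsilon\ge K^{1-2^{-k}}/(2k+1)$ for all $\varepsilon\le K^{-2}$.

For general families with $\ell$ or $\rho$ finite, our bounds need not match when $p=2$ or $\kappa\varepsilon>1$. We leave those cases open.

## A Well-known results

Let $\delta'\in(0,1/2)$, and write $\mathcal X_R=\{x\in\mathcal X:\|x\|\le R\}$.

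**Fact 1** ([2, Proposition 1a], applied on $\mathcal X_R$). Suppose the stochastic subgradients have second moment at most $\sigma^2$. Then $n$ steps of clipped SGD return $\hat x\in\mathcal X_R$ such that, with probability at least $1-\delta'$,
$$F(\hat x)\le\min_{\mathcal X_R}F+O\big(\sigma R\sqrt{\ln(1/\delta')/n}\big).$$
As [7] observes, convexity of $F$ suffices.

**Fact 2** (Vector Bernstein inequality [10]). Let $n$ i.i.d. Euclidean vectors have norm at most $b$ and second moment at most $\sigma^2$. With probability at least $1-\delta'$, their average is within $O(\sigma\sqrt{\ln(2/\delta')/n}+b\ln(2/\delta')/n)$ of its mean.

**Fact 3** (Chernoff bounds). Let $\bar Z$ be the average of $n$ i.i.d. variables in $[0,1]$. If $\mathbb E\bar Z\le a$, then $\Pr(\bar Z\ge2a)\le e^{-na/3}$. If $\mathbb E\bar Z=a$, then $\Pr(\bar Z\le a/2)\le e^{-na/8}$.

**Fact 4** ([11]). Let each $f(\cdot;s)$ be finite and convex on $\mathbb R^d$, with finite mean $F$. Every element of $\partial F(x)$ is the mean of a measurable selection of $\partial f(x;s)$.

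**Fact 5** ([9, Theorems 4 and 10]). Let $N\ge2$ i.i.d. copies of $Z\in[-b,b]$ have average $\bar Z$ and sample variance $V$. Each of the following holds with probability at least $1-\delta'$:

$$|\bar Z-\mathbb EZ|\le\sqrt{\frac{2V\ln(4/\delta')}N}+\frac{14b\ln(4/\delta')}{3(N-1)},\qquad \sqrt V\le\sqrt{\operatorname{Var}Z}+b\sqrt{\frac{8\ln(1/\delta')}{N-1}}.$$

## B Proofs of lemmas

### B.1 Proof of Lemma 1

Couple each pair of samples optimally, and use the same internal randomness in both runs. The outputs coincide with probability at least

$$(1-\varepsilon/2)^N\ge2^{-\varepsilon N}\ge\delta^{\ln2}>2\delta,$$

where the last step uses $\delta\le1/10$. Each run exceeds its error quantile with probability at most $\delta$. So with positive probability the outputs coincide and neither run exceeds its quantile. ∎

### B.2 Extracting common and rare labels

**Lemma 2.** Let $\mathcal A$ be a finite set of seminorms, and let $\xi$ be a linear functional with $|\xi|\le\max_{\nu\in\mathcal A}\nu$. Then $\xi=\sum_{\nu\in\mathcal A}\pi_\nu g_\nu$ for a probability vector $\pi$ and linear functionals with $|g_\nu|\le\nu$. In addition, some finite $\mathcal B\subseteq\mathcal N$ satisfies $\max_{\nu\in\mathcal B}\nu\ge\frac12\|\cdot\|_{\mathcal N}$.

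*Proof.* The set of such mixtures is compact and convex, and its support function is $\max_{\mathcal A}\nu$. It therefore contains $\xi$. For the second claim, the open sets $\{\nu>1/2\}$ cover the compact unit sphere of $\|\cdot\|_{\mathcal N}$. ∎

**Lemma 3.** Let $0<K'<\kappa$. There are a finite $K\in(K',\kappa]$, a vector $y$, a linear functional $\xi$, and finitely supported distributions $\pi,\pi'$ on $\mathcal N$ such that

$$\xi(y)=1,\quad\|y\|_{\mathcal N}=K,\quad\nu(y)\le1\text{ on }\operatorname{supp}\pi,\quad|\xi|\le\mathbb E_\pi\nu,\quad K|\xi|\le2\,\mathbb E_{\pi'}\nu.$$

*Proof.* Choose $y'$ for which (1) has no solution with constant $K'$. Let $V$ be the common kernel of the seminorms with $\nu(y')<1$, and let $d(v)=\min_{w\in V}\|v-w\|_{\mathcal N}$. Then $d(y')>K'$.

By finite dimensionality, a finite subset $\mathcal A$ of these seminorms already has common kernel $V$. Both $d$ and $a:=\max_{\mathcal A}\nu$ are norms on $\mathbb R^k/V$. Set

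$$K=\max\{d(v):a(v)\le1\}>K'.$$

Choose a maximizer $y$, shifted within $V$ so that $\|y\|_{\mathcal N}=K$. Applying (1) to $ty$ gives $\kappa\ge tK$ for every $t\in(0,1)$, so $K\le\kappa$.

The Hahn–Banach theorem gives $\xi$ with $\xi(y)=1$ and $|\xi|\le d/K$. Hence $|\xi|\le a$ and $K|\xi|\le\|\cdot\|_{\mathcal N}\le2\max_{\mathcal B}\nu$. Apply Lemma 2 to $\xi$ and to $K\xi/2$. ∎

### B.3 The truncation level

**Lemma 4.** With probability at least $1-2\delta/5$, step 2 of Algorithm 1 gives

$$P(L(s)>M)\le4\eta,\quad\mathbb E\big[L(s)^2\mathbf 1\{L(s)\le M\}\big]\le\sigma^2,\quad M\le L_p\eta^{-1/p},\quad\sigma\le2L_p.$$

For $p=2$ it also gives $\varphi(M)\le4\eta$, where $\varphi(t)=\mathbb E\hat\varphi(t)$.

*Proof.* For $p=\infty$, only the first inequality needs proof. It holds once some sample reaches the $(1-\eta)$-quantile of $L(s)$. This fails with probability at most $e^{-n\eta}\le\delta/5$.

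For $p=2$, both $\varphi$ and $\hat\varphi$ are continuous and nonincreasing, and tend to zero. Since $\varphi(L_2/\sqrt\eta)\le\eta$, Fact 3 gives $M\le L_2/\sqrt\eta$ except with probability $\delta/5$.

If $\varphi(0)\le4\eta$, then $\varphi(M)\le4\eta$ always. Otherwise choose $t$ with $\varphi(t)=4\eta$. Except with probability $\delta/5$, Fact 3 gives $\hat\varphi(t)>2\eta$, so $M>t$ and $\varphi(M)\le4\eta$. The remaining claims follow from the definitions of $\varphi$ and $\sigma$. ∎

### B.4 Optimization with a surplus

Condition on the event of Lemma 4, and let $\tilde F=\mathbb E\tilde f(\cdot;s)$. Note that $M\le\sigma/\sqrt\eta$. We fix $C_0$ so that, with $\delta'=\delta/5$, the errors in Facts 1 and 2 are at most $C_0\sigma R\sqrt\eta$ and $C_0\sigma\sqrt\eta$.

The next lemma adapts [8, Lemma 2] and the proof of [7, Theorem 1].

**Lemma 5.** Let $M>0$, and run steps 3 and 4 with any $\gamma\ge C_0\sigma\sqrt\eta$. With probability at least $1-3\delta/5$,

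$$\tilde F(\hat x)+\gamma\|\hat x\|\le\tilde F(x)+72\gamma\|x\|\qquad\text{for all }x\in\mathcal X.\tag{3}$$

*Proof.* Extend each $\tilde f(\cdot;s)$ to a convex function on $\mathbb R^d$ with the same Lipschitz bound, by infimal convolution. Set $\lambda=36\gamma$. For $t\in\{\lambda/2,3\lambda/2\}$, let $x_t$ minimize $\tilde F+t\|\cdot\|$ on $\mathcal X$. These minimizers and $\bar x$ exist because the losses are nonnegative.

By optimality, some $G\in\partial\tilde F(x_t)$ satisfies $\langle G,x-x_t\rangle\ge-t(\|x\|-\|x_t\|)$ on $\mathcal X$. By Facts 4 and 2, except with probability $\delta/5$, the second-batch average of $\tilde f$ has a subgradient at $x_t$ within $\gamma\le\lambda/4$ of $G$. Optimality of $\bar x$ then gives

$$0\ge(\lambda-t)(\|\bar x\|-\|x_t\|)-\tfrac\lambda4(\|\bar x\|+\|x_t\|).$$

The two values of $t$ yield $\|x_{3\lambda/2}\|\le R\le9\|x_{\lambda/2}\|$.

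We claim that every $x\in\mathcal X$ satisfies

$$\min_{\mathcal X_R}\tilde F\le\tilde F(x)+2\lambda\|x\|-\lambda R/18.\tag{4}$$

If $\|x\|\ge R/9$, this follows from $\tilde F(x_{3\lambda/2})\le\tilde F(x)+\frac32\lambda\|x\|$. Otherwise, set

$$\tau=\frac{R/9-\|x\|}{\|x_{\lambda/2}\|-\|x\|}\in(0,1],\qquad x'=(1-\tau)x+\tau x_{\lambda/2}.$$

Then $\|x'\|\le R/9$. Convexity and optimality of $x_{\lambda/2}$ give $\tilde F(x')\le\tilde F(x)-\frac\lambda2(R/9-\|x\|)$, which proves (4).

Finally, Fact 1 gives $\tilde F(\hat x)\le\min_{\mathcal X_R}\tilde F+\gamma R$ except with probability $\delta/5$. Since $\lambda R/18=2\gamma R$ and $\|\hat x\|\le R$, we obtain (3). ∎

## C Proofs of the lower bounds

### C.1 Proof of Theorem 1

**The constant term.** Choose $\nu$ and $y$ with $\nu(y)=1$, and a linear $g$ with $|g|\le\nu$ and $g(y)=1$. The model $xy$ with losses $\nu(v)$ and $\nu(v-y)$ gives the sample functions $|x|$ and $|x-1|$. For any prediction $v$, the weight $g(v)$ has no larger loss. The lower bound of [2, Proposition 1b] gives error $\Omega(\sqrt\varepsilon)$ on mixtures of exactly these two functions. Hence $\mathrm{PoA}_p=\Omega(1)$. This is the reduction used in [7].

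**Parameters.** By monotonicity, it suffices to treat finite $\ell$ and $\rho$. The constant term lets us make the following assumptions.

- If $\kappa\varepsilon\le1$, assume $\kappa>8$ and apply Lemma 3 with $K'=\kappa/2$.
- If $\kappa\varepsilon>1$, assume $\varepsilon\le1/4$ and apply Lemma 3 with $K'=1/\varepsilon$.

In both cases $K>4$ and $\mathbb E_\pi\nu(y)=1$. Set $\beta=4/K$ and $\theta=\min\{1,\varepsilon K\}/8$. We choose a scale $A>0$ below.

**The instances.** Let $\mathcal X=\mathbb R$, $z\sim\mathrm{Bernoulli}(\theta)$, and $m(x;z)=zAxy$. When $z=0$, use a fixed $\nu\in\mathcal N$ and $h=\nu$. When $z=1$:

- Under $P_0$, draw $\nu\sim\pi$ and set $h(v)=\nu(v-A\rho y)$.
- Under $P_1$, do the same with probability $1-\beta$. Otherwise draw $\nu\sim\pi'$ and set $h=\nu$.

The total variation is at most $\theta\beta\le\varepsilon/2$.

**The gaps.** We have $F_0(x)=\theta A|x-\rho|$, so $D_\star=\rho$ under $P_0$. For a predictor $q$, put $t=\xi(q(1))$. Lemma 3 gives $\Delta_0(q)\ge\theta|t-A\rho|$, and

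$$\mathbb E_{P_1}h(q(z))-F_1(0)\ge\theta\big[(1-\beta)(|t-A\rho|-A\rho)+2|t|\big]\ge\theta|t|.$$

Taking $q=m(x;\cdot)$ shows that $D_\star=0$ under $P_1$. Hence $\Delta_1(q)\ge\theta|t|$, and Lemma 1 gives

$$\mathrm{Err}_0+\mathrm{Err}_1\ge\theta A\rho.\tag{5}$$

**The case $p=\infty$.** Set $B=\min\{\ell,K\}$ and $A=B/K$. Then $L_\infty\le1$ under $P_0$ and $L_\infty\le B$ under $P_1$. The denominators in the definition of PoA are at most $\rho\sqrt\varepsilon$ and $B\sqrt\varepsilon$. By (5),

$$\mathrm{PoA}_\infty\ge\frac{\theta}{2K\sqrt\varepsilon}\min\{\ell,\rho,K\}.$$

**The case $p=2$.** Set $B=\min\{\ell,\sqrt K\}$ and $A=B/\sqrt{5\theta K}$. Under $P_0$ we have $L_2^2\le\theta A^2\le1$. Under $P_1$ we have $L_2^2\le\theta A^2(1+\beta K^2)\le B^2$. By (5),

$$\mathrm{PoA}_2\ge\frac12\sqrt{\frac{\theta}{5K\varepsilon}}\min\{\ell,\rho,\sqrt K\}.$$

If $\kappa\varepsilon\le1$, substitute $\theta=\varepsilon K/8$ and $K>\kappa/2$. Otherwise substitute $\theta=1/8$ and take $\ell=\rho=K$. ∎

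### C.2 Proof of Theorem 2

Fix $0<K<\mu_\varepsilon$ and a vector $y$ for which (2) has no solution. By compactness, finitely many seminorms $\mathcal A\subseteq\mathcal N$ already make it infeasible. Put $w_\nu=\nu(y)^2+\varepsilon$ and $a=\max_{\nu\in\mathcal A}\nu/w_\nu$.

The point $y$ lies outside the closed convex set $\{\|\cdot\|_{\mathcal N}\le K\}+\{a\le K\}$. Take a separating functional, normalized so that $\xi(y)=K$. It satisfies $|\xi|\le a$ and $|\xi|\le\|\cdot\|_{\mathcal N}$. Lemma 2 gives probability vectors $\pi,\pi'$ with

$$\xi=\sum_{\nu\in\mathcal A}\frac{\pi_\nu}{w_\nu}g_\nu,\qquad\frac\xi2=\sum_{\nu\in\mathcal B}\pi'_\nu g'_\nu,\qquad|g_\nu|,|g'_\nu|\le\nu.$$

Let $\mathcal X=[0,\rho]$, $m(x;z)=zxy/\sqrt\varepsilon$, and $b=\rho\|y\|_{\mathcal N}/\sqrt\varepsilon$. Define two distributions.

- $P_0$ gives probability $\varepsilon\pi_\nu/(8w_\nu)$ to the sample $(1,\nu,(b-g_\nu)_+)$ for each $\nu\in\mathcal A$. These probabilities sum to at most $1/8$. The remaining mass has $z=0$ and $h=0$.
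- $P_1$ draws from $P_0$ with probability $1-\varepsilon/2$. Otherwise it returns $(1,\nu,(b+g'_\nu)_+)$ with $\nu\sim\pi'$.

Under $P_0$ we have $L_2\le1$. Under $P_1$, the value of $L_2$ is finite and independent of $\rho$. Choose $\rho\ge1$ to exceed it.

For a predictor $q$, put $t=\xi(q(1))$. Dropping the positive parts gives

$$\mathbb E_{P_0}h(q(z))-F_0(0)\ge-\tfrac\varepsilon8t,\qquad\mathbb E_{P_1}h(q(z))-F_1(0)\ge\big(\tfrac\varepsilon8+\tfrac{\varepsilon^2}{16}\big)t.$$

By the choice of $b$, both are equalities for $q=m(x;\cdot)$. The minimizers are therefore $\rho$ and $0$.

With $G=K\rho\sqrt\varepsilon/8$, we get $\Delta_0(q)\ge G-\varepsilon t/8$. So either $\Delta_0(q)\ge G/2$, or $\varepsilon t/8>G/2$ and then $\Delta_1(q)\ge G/2$. By Lemma 1, one of the two errors is at least $G/2$. Both denominators in the definition of PoA are at most $\rho\sqrt\varepsilon$, so $\mathrm{PoA}_2(\infty,\infty)\ge K/16$. Let $K\uparrow\mu_\varepsilon$. ∎

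## D Proofs of the upper bounds

### D.1 Proof of Theorem 3

If step 1 returns, then $\varepsilon=\Omega(1)$, and the bound $F(0)-F(x_\star)\le L_pD_\star$ suffices. Otherwise $\varepsilon\le\eta\le30\varepsilon$.

We work on the events of Lemmas 4 and 5, which together have probability at least $1-\delta$. If $M=0$, set $\hat x=0$. Inequality (3) still holds, because $\tilde F$ is then constant.

Write $y=m(\hat x;z)-m(0;z)$ and $v=q(z)-m(0;z)$. The Lipschitz property of $h$ gives both

$$h(q(z))\le f(\hat x;s)+\nu(y-v)\quad\text{and}\quad h(q(z))\le f(x_\star;s)+L(s)D_\star+\nu(v).$$

Use the first when $L(s)\le M$ and the second otherwise. Hölder's inequality gives

$$\mathbb E\big[L(s)\mathbf 1\{L(s)>M\}\big]\le4L_p\eta^{1-1/p}.\tag{6}$$

Combining these bounds with (3) at $x=x_\star$ yields

$$\Delta(q)\le72\gamma D_\star+4L_pD_\star\eta^{1-1/p}+\mathcal E-\gamma\|\hat x\|,\tag{7}$$

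where

$$\mathcal E=\mathbb E\big[\nu(y-v)\mathbf 1\{L(s)\le M\}+\nu(v)\mathbf 1\{L(s)>M\}\big].$$

If $c=0$, then $\mathcal E=0$. Otherwise $\nu(y/c)\le L(s)/(2M)$, and we bound $\mathcal E$ as follows.

- For $p=\infty$, property (1) gives $\mathcal E\le\kappa c\,P(L(s)>M)\le4\kappa c\eta$.
- For $p=2$, property (2) gives $\mathcal E\le\mu_\varepsilon c(\varphi(M)+\varepsilon)\le5\mu_\varepsilon c\eta$.

In both cases $\mathcal E\le10K_p\eta M\|\hat x\|\le\gamma\|\hat x\|$. Lemma 4 gives $\gamma=O(L_p(\sqrt\eta+K_p\eta^{1-1/p}))$, so (7) proves the first claim.

For the bounds involving $\ell$ and $\rho$, return $m(\hat x;\cdot)$ without clipping. Then $v=y$, and (6) gives $\mathcal E\le4L_p\eta^{1-1/p}\|\hat x\|$.

- Given $\ell<\infty$, use $\gamma=C_0\sigma\sqrt\eta+4\ell\eta^{1-1/p}$. Then (7) is $O(L_pD_\star\sqrt\varepsilon+\ell D_\star\varepsilon^{1-1/p})$.
- Given $\rho<\infty$, optimize over $\mathcal X_\rho$ with $\gamma=C_0\sigma\sqrt\eta$. Then (7) is $O(L_pD_\star\sqrt\varepsilon+\rho L_p\varepsilon^{1-1/p})$.

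The best of the three methods gives the stated bound on $\mathrm{PoA}_p$. ∎

### D.2 Proof of Proposition 1

For each $(L',D')\in\mathcal G$, run clipped SGD with these parameters on the first $N$ samples. Clip the result as in step 5, using $\mathrm{Clip}_2$ and $c=L'D'/\sqrt{\varepsilon'}$. The variable $Z=h(q(z))-f(0;s)$ then satisfies $|Z|\le\mu_\varepsilon c$.

On the other $N$ samples, let $\tau$ be the confidence width in Fact 5 with $\delta'=\delta/|\mathcal G|$. Following [8], select the candidate that minimizes $\bar Z+\tau$. With probability at least $1-\delta$, its gap is at most $\Delta(q)+2\tau$ for every candidate $q$ with width $\tau$.

Consider the candidate obtained by rounding $\max\{L,1\}$ and $\max\{D_\star,1\}$ up to powers of two, and define $y,v$ as in D.1. Integrating $\nabla m$ along the segment from $0$ to $\hat x$ gives $\mathbb E\nu(y)^2\le(L'D')^2=c^2\varepsilon'$. By (2), clipping therefore changes the expected loss by at most $2\mu_\varepsilon c\varepsilon'$.

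Treating $\nu(y)\le c$ and $\nu(y)>c$ separately, (2) also gives

$$|Z|\le\nu(v)\le(1+\mu_\varepsilon)\nu(y)+\mu_\varepsilon c\varepsilon'.$$

Hence $\mathbb EZ^2=O(\mu_\varepsilon^2c^2\varepsilon')$. With probability at least $1-2\delta$, Fact 5 gives $\tau=O(\mu_\varepsilon c\varepsilon')$ and Fact 1 bounds the unclipped gap by $O(c\varepsilon')$. Since $c\varepsilon'=L'D'\sqrt{\varepsilon'}$, the claim follows. ∎

## E Proofs for specific losses

We use one observation twice. Suppose every $y$ admits a $v$ with

$$\|v\|_{\mathcal N}\le K,\qquad\nu(y-v)\le\nu(y)\mathbf 1\{\nu(y)\ge1\}\ \text{ for all }\nu\in\mathcal N.\tag{8}$$

Then $\kappa\le K$. Moreover, applying (8) to $\sqrt K y$ and dividing by $\sqrt K$ gives a vector of norm at most $\sqrt K$ with distortion at most $\sqrt K\nu(y)^2$. Thus $\mu_\varepsilon\le\sqrt K$.

### E.1 Proof of Proposition 2

Let $\Lambda$ be the stated supremum. Given a basis and $u=\sum_i\alpha_iu_i\in U$, choose $y$ with $\langle u_i,y\rangle=t\operatorname{sign}\alpha_i$ for some $t\in(0,1)$. Then (1) forces $v=y$, so $\kappa\ge t\|\alpha\|_1$. Hence $\kappa\ge\Lambda$.

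It remains to prove (8) with $K=\Lambda<\infty$. First let $U$ be finite, and flip signs so that $\langle u,y\rangle\ge0$ for all $u\in U$. The polyhedron

$$Q=\big\{v:\langle u,v\rangle\ge\min\{1,\langle u,y\rangle\}\text{ for all }u\in U\big\}$$

contains $y$ and contains no line. So $y=v+w$, where $v$ is a convex combination of vertices of $Q$, and $\langle u,w\rangle\ge0$ for all $u\in U$.

At a vertex, the constraints of some basis are tight, with values in $[0,1]$. Every vertex therefore has norm at most $\Lambda$, and so does $v$. Moreover,

$$0\le\langle u,y-v\rangle\le(\langle u,y\rangle-1)_+,$$

which gives (8).

For infinite $U$, this argument solves the constraints of (8) indexed by any finite spanning subset. These solution sets are compact and have the finite intersection property, so they share a point. ∎

### E.2 Proof of Proposition 3

**The constants.** Take $y_i=ti/(r-1)$ with $t\in(0,1)$. Every window of $r$ consecutive indices has $\nu_S(y)<1$, so (1) forces $y-v$ to be constant. Hence $\kappa\ge(k-1)/(r-1)\ge k/r$.

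For an arbitrary $y$, let $J$ be the union of the intervals $[\min_Sy,\max_Sy]$ of length below one. A minimal subfamily with the same union covers each point at most twice. Each interval contains at least $r$ of the $k$ scores, so $J$ has length at most $2k/r$.

Put $v_i=|J\cap(-\infty,y_i]|$. The map $t\mapsto t-|J\cap(-\infty,t]|$ is 1-Lipschitz and is constant on each of these intervals. Thus (8) holds with $K=2k/r$.

**The lower bound.** Let $\theta=\min\{1,\varepsilon k/(2r)\}$ and $z\sim\mathrm{Bernoulli}(\theta)$. Set $m(x;z)_i=zxi/(r-1)$ for $x\in\mathbb R$. When $z=0$, use a fixed $S$ and a uniform $j\in S$, so that predicting zero is optimal.

When $z=1$, let $S=\{a-r+1,\dots,a\}$ modulo $k$. Take $j=a$ with probability $1/2$, and otherwise take $j$ uniform in $S$. The index $a$ is uniform on $\{r,\dots,k\}$ under $P_0$ and on $\{1,\dots,k\}$ under $P_1$. The total variation is at most $\theta(r-1)/k\le\varepsilon/2$.

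Under $P_0$ we have $L_2=\sqrt\theta$ and $F_0(x)-F_0(0)=\theta\psi(x)$, where

$$\psi(x)=\ln\mathbb Ee^{x\omega}-\tfrac34x,\qquad\omega\sim\mathrm{Unif}\big\{0,\tfrac1{r-1},\dots,1\big\}.$$

Hoeffding's lemma gives $\psi(1)\le-1/8$. Jensen's inequality gives $\psi(x)\ge0$ for $x\le0$. Since $\Pr(\omega\ge7/8)\ge1/8$, we also have $\psi(x)\ge x/8-\ln8>0$ for $x\ge17$. Therefore $D_\star\le17$.

Under $P_1$, the conditional loss at $z=1$ is invariant under cyclic shifts of the prediction. It is strictly convex modulo constant vectors, because the windows connect all the classes. Averaging over shifts shows that its minimizers are exactly the constant vectors. Thus $D_\star=0$ and $\mathrm{Err}_1\le0$.

The predictor from Lemma 1 must therefore have $q(1)$ constant, which gives $\Delta_0(q)\ge\theta/8$. We conclude that $\theta/8\le17C\sqrt{\theta\varepsilon}$, that is, $C\ge\sqrt{\theta/\varepsilon}/136$. ∎

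### E.3 Proof of Proposition 4

Put $Y=K^{1-2^{-k}}$ and $y_j=K^{2-2^{1-j}}/Y$. This sequence is nondecreasing, with $y_1=K/Y$, $y_k=Y$, and $y_j^2/y_{j-1}=K^2/Y$. Let $\mathcal N$ consist of $\|\cdot\|_\infty$, $\nu_1(v)=|v_1|/K$, and

$$\nu_j(v)=\max\Big\{\Big|v_{j-1}-\frac{y_{j-1}}{y_j}v_j\Big|,\ \max_{i\le j}\frac{|v_i|}K\Big\},\qquad2\le j\le k.$$

To clip a vector, keep its longest prefix of entries below $K$ in absolute value, and set the rest to zero. This solves (1) with constant $2K$.

Now let $v$ solve (2) for the vector $y$ with constant $\mu=\mu_\varepsilon$, and put $t_j=1-v_j/y_j$. Since $\nu_j(y)=y_j/K\ge\sqrt\varepsilon$, we have $\nu_j(y-v)\le2\mu y_j^2/K^2$. It follows that $|t_1|\le2\mu/Y$, and that $|t_j-t_{j-1}|\le2\mu/Y$ for $j\ge2$. Also $|1-t_k|=|v_k|/Y\le\mu/Y$. Summing gives $1\le(2k+1)\mu/Y$. ∎
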